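# Market Research When the Respondents Can Collude

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who does not know the demand curve can price each buyer using the bids of the others. We determine how much profit she must give up if no group of buyers may be able to make all its members strictly better off by misreporting, without side payments. Values are independent draws from a member of a one-parameter family of distributions, and incentives must hold for every realization of the mechanism's randomness. For smooth families with increasing virtual values, the least worst-case loss converges to a constant, which we find exactly. Let $I$ be the Fisher information in a value and $J$ the information in a value censored at the monopoly price. The seller can effectively use information $I$ per buyer against individual deviations, the arithmetic mean of $I$ and $J$ against pairs, and their logarithmic mean against all groups. For a family with kinked demand and $n$ buyers, the least loss is bounded against groups of any fixed size but has order $\log n$ against all groups. The same separation holds for a broker who serves these buyers from an ample supply with a known cost distribution.

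## 1 Introduction

Three customers value a piece of software at 90, 90 and 40 dollars. The publisher collects their bids and quotes each customer the price that would raise the most revenue from the other two. Nobody can move his own price, so nobody gains by lying alone. Yet the first two customers, who are quoted 90 when they are honest, both buy at 40 if they both bid 50. Each has lowered the other's price.

This is the adaptive pricing rule of Baliga and Vohra [1]. They show that in a large market it earns the same profit per capita as a seller who knows the distribution of values, and they obtain a similar result for a broker. Their Remarks 2 and 3 raise a finer issue: incentives restrict whose reports can be used to set whose price, and this affects the speed of learning. Segal [16] studies that speed under individual incentives and obtains a per capita loss of order $1/n$ in smooth parametric models. We ask how well market research can be done when deviations like the one above must also be deterred.

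Some answers are known. With side payments, Goldberg and Hartline [9] show that exact resistance to collusion leaves essentially only posted prices. They, and McSherry and Talwar [12], therefore turn to approximate incentives. Without side payments, learning is possible. Loertscher and Marx [11] construct prior-free clock auctions that are weakly group strategy-proof and asymptotically optimal. Pricing each buyer from earlier bids only, as in the online auctions of Bar-Yossef, Hildrum and Wu [2], is also immune to groups. Both methods discard information. To our knowledge, it was not known how much must be discarded, or even whether any must.

We study two models of demand, each with one unknown parameter. In the first, densities are smooth and virtual values are increasing. Let $I$ be the Fisher information in a value $v$, and $J$ that in $\min\{v,p\}$, where $p$ is the monopoly price. The least total loss, in the local minimax sense, is asymptotically a constant of the demand curve divided by the following quantity.

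| Deviations deterred | Effective information per buyer |
|---|---|
| Individuals | $I$ |
| Individuals and pairs | $(I+J)/2$ |
| All groups | $(I-J)/\log(I/J)$ |

The first line is classical estimation theory. The other two, with matching upper and lower bounds, are our main result. The last line already applies to groups whose size grows arbitrarily slowly with the market. Deterring pairs at most doubles the loss, whereas deterring all groups can multiply it by an arbitrarily large factor.

In the second model the demand curve has a kink at an unknown location. Here group incentives change the order of the loss, from a constant to $\log n$. We extend this example to a broker with a known cost distribution. All our lower bounds allow the designer to know the parametric family, so they apply in particular to distribution-free mechanisms.

Our mechanisms rest on a simple division. Losing bids can be used freely, since every member of a successful coalition must win. Winning bids are passed along a line of buyers, or part of the way around a circle. The incentive argument is the familiar one for ascending and acyclic mechanisms (see Mehta, Roughgarden and Sundararajan [13]).

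The harder task is to show that nothing does better. A group strategy-proof mechanism need not process buyers in any order. We show that it nevertheless satisfies the moment identities that an order would produce. Its prices then act as forecasts that multiply into a probability distribution over bids, and the coding arguments of Rissanen [15] and Clarke and Barron [7] apply. The combinatorial step adapts an argument about unique sink orientations of cubes (Szabó and Welzl [17], Bosshard and Gärtner [5]). Baumeler and Wolf [3] give a related link between unique fixed points and total probability in processes without causal order.

## 2 Pricing with Coalitions

A monopolist with zero marginal cost faces $n$ buyers with unit demand and quasilinear utility. Their values are independent draws from a distribution $F_\theta$ on $[0,1]$ with positive density $f_\theta$. She knows only that $\theta$ lies in a compact interval $\Theta$. Let $R_\theta(t)=t(1-F_\theta(t))$, taken to be zero for $t\ge1$. If she knew $\theta$, she would post the price $p(\theta)$ that maximizes $R_\theta$.

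A *mechanism* assigns to buyer $i$ a price $t_i\in[0,\infty]$ that is a measurable function of the other bids. He buys at that price if his bid is higher, and gets and pays nothing if it is lower. Ties may be resolved in any way. Every deterministic, dominant strategy, ex post individually rational mechanism that never pays the buyers has this form. The seller's total *loss* is

$$L_n(\theta)=\sum_{i=1}^n E_\theta\big[R_\theta(p(\theta))-R_\theta(t_i)\big].$$

A mechanism is *$k$-proof* if there is no profile of values at which a nonempty set of at most $k$ buyers can misreport so that each is strictly better off. An $n$-proof mechanism is *group strategy-proof*, in the weak sense. A randomized mechanism is $k$-proof if it is a lottery over $k$-proof mechanisms. Our lower bounds are proved for the average loss under a fixed prior, so it suffices to prove them for deterministic mechanisms.

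Group strategy-proofness does not force an order on the buyers. Seat three buyers at a round table. Charge each $1/2$, but reduce his price to $1/4$ if his left neighbor bids above $3/4$ and his right neighbor does not. Every price depends on both other bids. Still, at most one buyer gets the discount, so no group can gain. (This is the three-party process in [3, Theorem 6], read as a pricing rule.)

The next result substitutes for an order. Call a bounded measurable function $\varphi(v,t)$ *admissible* if

- $\int_0^1\varphi(v,t)\,dv=0$ for every $t$, and
- $\varphi(v,\cdot)$ is constant on $[v,\infty]$ for every $v$.

**Theorem 1** *Suppose the mechanism is $k$-proof. Let $S$ be a set of buyers with $1\le|S|\le k$, and let $\varphi_i$, $i\in S$, be admissible. Then, for any fixed bids outside $S$,*

$$\int_{[0,1]^S}\prod_{i\in S}\varphi_i\big(v_i,t_i(v)\big)\,dv_S=0.$$

**Proof:** We begin with a finite version. Fix $y\in[0,1)^S$ and let $x$ range over the cube $\prod_{i\in S}\{y_i,1\}$. Put $\sigma_i(x)=1$ if $x_i=y_i$, and $\sigma_i(x)=-1$ otherwise. We claim that

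$$A(g)\equiv\sum_x\prod_{i\in S}\sigma_i(x)\,g_i(t_i(x))=0\tag{1}$$

whenever each $g_i$ is constant on $[y_i,\infty]$.

We use induction on $|S|$, for all choices of the outside bids. For a single buyer, (1) holds because his price does not depend on his bid. Let $|S|>1$. If some $g_j$ is constant, then fixing $x_j$ and applying the induction hypothesis gives $A(g)=0$.

On the finitely many prices that occur in the cube, $g_i$ is a linear combination of a constant and indicators $1[t<\tau]$ with $\tau\le y_i$. Since $A$ is multilinear, we may assume that $g_i(t)=1[t<\tau_i]$ with $\tau_i\le y_i$. Write $\chi_i(x)=g_i(t_i(x))$.

Suppose $A(g)\ne0$. Then some vertex $z$ has $\chi_i(z)=1$ for all $i$. Call a vertex $x$ *aligned* if, for each $i$, we have $\chi_i(x)=1$ exactly when $x_i=z_i$. The number of aligned vertices is

$$\sum_x\prod_{i\in S}\Big[\tfrac12+\sigma_i(z)\sigma_i(x)\big(\chi_i(x)-\tfrac12\big)\Big].$$

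Expand the product according to the set of indices that contribute the second summand. The empty set contributes $1$. Each nonempty proper subset contributes $0$ by induction. The whole set contributes $\pm A(g)$, since adding constants to the $g_i$ does not change $A$. So the number of aligned vertices is not $1$. As $z$ is aligned, there is another aligned vertex $x$.

For every $i$ with $x_i\ne z_i$ we now have

$$t_i(z)<\tau_i\le\min\{t_i(x),\,x_i,\,z_i\}.$$

If the true values are $x$ and these buyers report $z$, each buys at a price below both his value and his former price. This contradicts $k$-proofness and proves (1).

Finally, take $g_i=\varphi_i(y_i,\cdot)$ in (1) and integrate over $y$. The term $x=y$ is the integral in the theorem. In any other term some $x_j$ equals $1$. Then $y_j$ appears only as the first argument of $\varphi_j$, and integrating over it gives zero. ∎

Our mechanisms assign each buyer $i$ a *panel* $N_i$ of other buyers. In the *line*, $N_i=\{1,\dots,i-1\}$. In the *$k$-circle*, $N_i$ consists of the $\lfloor(n-1)/k\rfloor$ buyers preceding $i$ modulo $n$. The property we need of a nonempty coalition $B$ is

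$$N_i\cap B=\emptyset\quad\text{for some } i\in B.\tag{2}$$

In the line, the first member of $B$ satisfies (2). In the $k$-circle, (2) holds whenever $|B|\le k$. Otherwise, moving repeatedly from a member to a member of his panel would produce a cycle of at most $k$ steps. The total length of those steps would be a positive multiple of $n$, yet at most $n-1$.

Below, $K$ denotes constants that do not depend on $n$ or on the mechanism. We write $\mathrm{MI}$ for mutual information, $\mathrm{Ent}$ for differential entropy, and $v\wedge c$ for the coordinatewise minimum.

## 3 Monopoly Pricing with Smooth Demand

Call the family *smooth and regular* if

- $f_\theta(v)$ is positive and infinitely differentiable on $\Theta\times[0,1]$,
- the virtual value $v-(1-F_\theta(v))/f_\theta(v)$ has a positive derivative in $v$, and
- $p'(\theta)\ne0$ on $\Theta$.

Then $R_\theta$ is single-peaked, with an interior maximum at which $R_\theta''<0$. Charging $p(u)$ in place of $p(\theta)$ costs $(C(\theta)+o(1))(u-\theta)^2$ as $u\to\theta$, where

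$$C(\theta)=\tfrac12\,|R_\theta''(p(\theta))|\,p'(\theta)^2.$$

For a cutoff $c\in(0,1)$, factor the density as $f_\theta=a_\theta b_\theta$, where

$$a_\theta(v)=f_\theta(v)\ \text{ for } v<c,\qquad a_\theta(v)=1-F_\theta(c)\ \text{ for } v\ge c.$$

Thus $a_\theta$ is the likelihood of $v\wedge c$. The factor $b_\theta$ equals $1$ below $c$, and above $c$ it is the density conditional on $v\ge c$. Define

$$\eta^c_\theta=\partial_\theta\log a_\theta,\qquad \xi^c_\theta=\partial_\theta\log b_\theta,\qquad J_c=E_\theta\eta^2,\qquad W_c=E_\theta\xi^2.$$

The two scores and their derivatives in $\theta$ are bounded when $c$ is bounded away from $1$. Differentiation under the integral gives

$$E_\theta\eta=0,\qquad E_\theta[\xi\mid v\wedge c]=0,\qquad E_\theta\,\partial_\theta\eta=-J_c,\qquad E_\theta\,\partial_\theta\xi=-W_c.$$

The Fisher information in a value is $I=J_c+W_c$.

Write $J$ and $W$ for $J_c$ and $W_c$ at $c=p(\theta)$. We have $J>0$, for otherwise $\partial_\theta f_\theta$ would vanish on $[0,p(\theta)]$ and the first-order condition would give $p'(\theta)=0$. Set

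$$I_1=I,\qquad I_2=\frac{I+J}{2},\qquad I_\infty=\Big(\int_0^1\frac{ds}{J+sW}\Big)^{-1}=\frac{I-J}{\log(I/J)},$$

with $I_\infty=I$ when $W=0$.

**Theorem 2** *Suppose the family is smooth and regular. Let $\kappa\in\{1,2,\infty\}$. Put $k_n=\kappa$ if $\kappa$ is finite, and otherwise let $k_n\le n$ be any sequence tending to infinity.*

*(i) For every sequence of possibly randomized $k_n$-proof mechanisms, every interior point $\theta_0$ of $\Theta$, and every neighborhood $\Theta_0$ of $\theta_0$,*

$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_0}L_n(\theta)\ \ge\ \frac{C(\theta_0)}{I_\kappa(\theta_0)}.$$

*(ii) There are deterministic $k_n$-proof mechanisms, group strategy-proof when $\kappa=\infty$, with $L_n(\theta)\le C(\theta)/I_\kappa(\theta)+o(1)$ uniformly on $\Theta$.*

*In particular, the least worst-case loss converges to $\max_\Theta C/I_\kappa$.*

**Proof of (i):** We first turn prices into estimates. The quantities $C,I,J_c,W_c$ are evaluated at $\theta_0$ throughout. Fix $H\ge1$, let $\theta_h=\theta_0+h/\sqrt n$, and give $h$ the prior density

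$$\lambda(h)\propto(1-h^2/H^2)^4\quad\text{on } [-H,H].$$

Expectations are over both $h$ and the values. Let $T(t)$ be the point of $[-H,H]$ nearest to $\sqrt n\,(t-p(\theta_0))/p'(\theta_0)$, and let $T_i=T(t_i)$. Uniformly in $t$ and $h$,

$$n\big[R_{\theta_h}(p(\theta_h))-R_{\theta_h}(t)\big]\ge C\,(T(t)-h)^2-o(1).$$

For $t$ within $(H+1)|p'(\theta_0)|/\sqrt n$ of $p(\theta_0)$, this follows from Taylor's theorem. For other $t$ it follows from single-peakedness. Hence

$$E\,L_n(\theta_h)\ge C r_n-o(1),\qquad\text{where } r_n\equiv\frac1n\sum_i E(T_i-h)^2.$$

It remains to bound $r_n$ from below, letting first $n$ and then $H$ tend to infinity.

*Individuals.* The van Trees inequality [8] bounds the Bayes mean squared error of any estimator below by the reciprocal of the expected Fisher information of the data plus that of the prior. Here it gives

$$r_n\ge 1/\big(I+O(H^{-2})+o(1)\big).$$

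This settles $\kappa=1$, and also all cases in which $W=0$.

Now assume $W>0$ and fix $c$ slightly above $p(\theta_0)$, so that $J_c,W_c>0$. For large $n$, the function $T$ is constant on $[c,\infty]$. Therefore a bounded function is admissible if it vanishes for $v<c$, depends on $t$ only through $T(t)$, and integrates to zero in $v$. We prove the remaining bounds with $J_c,W_c$ in place of $J,W$. Letting $c$ decrease to $p(\theta_0)$ then finishes the proof.

*Pairs.* We use a second-derivative bound in the manner of Bhattacharyya [4]. With scores evaluated at $\theta_h$, let

$$M=\frac1{\sqrt n}\sum_i(T_i-h)\,\xi(v_i),\qquad \bar\eta=\frac1{\sqrt n}\sum_i\eta(v_i),\qquad \bar\xi=\frac1{\sqrt n}\sum_i\xi(v_i).$$

Theorem 1, applied to $(T(t)-h)\xi(v)f_{\theta_h}(v)$, shows that the cross terms in $EM^2$ vanish. Since $T_i$ does not depend on $v_i$,

$$EM^2=W_c r_n+o(1),\qquad E[M\mid h,\,v\wedge c]=0.\tag{3}$$

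Let dots denote derivatives in $h$ at fixed $v$. Then

$$\ddot M=-\frac2n\sum_i\partial_\theta\xi(v_i)+O(n^{-1/2}),$$

so $E\ddot M=2W_c+o(1)$. The likelihood $\ell=\prod_i f_{\theta_h}(v_i)$ satisfies

$$\dot\ell/\ell=\bar\eta+\bar\xi,\qquad \ddot\ell/\ell=(\bar\eta^2+\dot{\bar\eta})+\Psi,\qquad\text{where } \Psi\equiv2\bar\eta\bar\xi+\bar\xi^2+\dot{\bar\xi}.$$

Integrate by parts twice in $h$. There are no boundary terms, because $\lambda$ and $\dot\lambda$ vanish at $\pm H$. The term $\bar\eta^2+\dot{\bar\eta}$ depends only on $h$ and $v\wedge c$, so it drops out by (3). This leaves

$$2W_c+o(1)=E\Big[M\Big(\Psi+2\frac{\dot\lambda}{\lambda}(\bar\eta+\bar\xi)+\frac{\ddot\lambda}{\lambda}\Big)\Big].$$

The last two terms in the parentheses have $L^2$ norm $O(1/H)$. The pair $(\bar\eta,\bar\xi)$ converges, with all moments, to independent centered normals with variances $J_c$ and $W_c$. Also $\dot{\bar\xi}$ is bounded and tends to $-W_c$ in probability. So $E\Psi^2\to4J_cW_c+2W_c^2$. By Cauchy–Schwarz and (3),

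$$\liminf_n r_n\ge\frac{4W_c}{\big(\sqrt{4J_cW_c+2W_c^2}+O(1/H)\big)^2}.$$

The right side tends to $1/(J_c+W_c/2)$ as $H\to\infty$, as required.

*Large groups.* Regard $T_i$ as a forecast of the distribution of $v_i$ above $c$. Put

$$X_i=\frac{b_{\theta_{T_i}}(v_i)}{b_{\theta_h}(v_i)}-1,\qquad Z=\prod_i(1+X_i),\qquad Y=\sum_iX_i,\qquad V=\sum_iX_i^2.$$

Uniformly, $X_i=(T_i-h)\xi(v_i)/\sqrt n+O(1/n)$. So $V$ is at most a constant $\bar V$, and $\log Z=Y-V/2+O(n^{-1/2})$. As $EY=0$,

$$E[-\log Z]=\tfrac12W_cr_n+o(1).\tag{4}$$

Let $e_m$ be the $m$th elementary symmetric polynomial in the $X_i$. The function $a_{\theta_h}(v)\big(b_{\theta_{T(t)}}(v)-b_{\theta_h}(v)\big)$ is admissible, so Theorem 1 gives $Ee_m=0$ for $1\le m\le k_n$. When $k_n=n$, this implies $EZ=1$. For general $k_n\to\infty$ we show that

$$\limsup_n E\min\{Z,\Lambda\}\le1\quad\text{for every constant }\Lambda.\tag{5}$$

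Define polynomials $P_m$ by $\exp(zY-z^2V/2)=\sum_m P_m(Y,V)z^m$. The power sums $\sum_iX_i^j$ with $j\ge3$ are $O(n^{-1/2})$. So Newton's identities give, for each fixed $m\ge1$,

$$e_m=P_m(Y,V)+O(n^{-1/2})(1+|Y|^{m-1})=\frac{Y^m}{m!}+O(1+|Y|^{m-1}).$$

Taking expectations for even $m$ shows that each moment of $Y$ is bounded in $n$. Any subsequential limit in law $(Y_*,V_*)$ therefore satisfies $EP_m(Y_*,V_*)=0$ for all $m\ge1$.

Let $\zeta$ be an independent standard normal and put $Y^\circ=Y_*+(\bar V-V_*)^{1/2}\zeta$. Then

$$E\big[e^{zY^\circ-z^2\bar V/2}\mid Y_*,V_*\big]=e^{zY_*-z^2V_*/2}.$$

Comparing coefficients gives $EP_m(Y^\circ,\bar V)=0$ for all $m\ge1$. Thus $Y^\circ$ has the moments, and hence the law, of $N(0,\bar V)$. Setting $z=1$ gives $Ee^{Y_*-V_*/2}=1$, which proves (5).

Next we compare (4) with the information in the bids above $c$. Consider the ratio of posterior densities

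$$\rho=\lambda(h\mid v\wedge c)/\lambda(h\mid v).$$

It satisfies

$$E[\rho\mid v]=1,\qquad E[-\log\rho]=\mathrm{MI}(h;v)-\mathrm{MI}(h;v\wedge c).\tag{6}$$

By Bayes' rule, $\rho$ is a function of $v$ divided by $\prod_i b_{\theta_h}(v_i)$. Hence $U=Z/\rho$ depends on $v$ alone. We show that $\limsup_n E\log U\le0$.

Let $\Delta$ and $\Delta'$ be the values of $\bar\eta+\bar\xi$ and $\bar\eta$ when the scores are evaluated at $\theta_0$. For $|u|\le H$, Taylor's theorem and the law of large numbers give

$$\sum_i\log\frac{f_{\theta_u}(v_i)}{f_{\theta_0}(v_i)}=u\Delta-\tfrac12u^2I+\delta_n(u),\tag{7}$$

where $\sup_u|\delta_n(u)|$ is bounded and tends to zero in probability. The same expansion holds with $a,\Delta',J_c$ in place of $f,\Delta,I$. It follows that $|\log\rho|\le K(1+|\Delta|+|\Delta'|)$. Since $\Delta$, $\Delta'$ and $\log Z$ are bounded in $L^2$, so is $\log U$.

Let $\Omega$ be the event $|\Delta|+|\Delta'|+|\log U|\le\Lambda$. It is determined by $v$, and its complement has probability $O(\Lambda^{-2})$. On $\Omega$ the variable $Z$ is bounded by a constant. By (5) and (6),

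$$E[U1_\Omega]=E[Z1_\Omega]\le1+o(1).$$

Using $\log U\le U-1$ on $\Omega$ and Cauchy–Schwarz off it, we get $E\log U\le o(1)+O(1/\Lambda)$. As $\Lambda$ is arbitrary, $\limsup_n E\log U\le0$. Now (4) and (6) yield

$$\tfrac12W_cr_n\ge\mathrm{MI}(h;v)-\mathrm{MI}(h;v\wedge c)-o(1).\tag{8}$$

Finally, given $h$, the statistic $\Delta$ converges in law to $N(hI,I)$. By (7), the variable $\log[\lambda(h\mid v)/\lambda(h)]$ is bounded in $L^2$ and converges in law to its counterpart for the observation $h+\zeta/\sqrt I$. Therefore

$$\mathrm{MI}(h;v)\to\mathrm{Ent}\big(h+\zeta/\sqrt I\big)-\tfrac12\log(2\pi e/I).$$

The same holds for $v\wedge c$, with $J_c$ in place of $I$. As $H\to\infty$, each of the two entropies, less $\log H$, tends to the entropy of $h/H$, whose law is fixed. So the right side of (8) tends to $\frac12\log(I/J_c)$. The resulting bound on $r_n$ is $\log(I/J_c)/W_c$, which completes the proof of (i). ∎

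**Proof of (ii):** Use the $\kappa$-circle if $\kappa$ is finite, and the line otherwise. Let $d_i=|N_i|/n$, and take $n$ large.

The mechanism first runs a clock to find a cutoff just below the monopoly price. Let

$$\varepsilon=n^{-1/5},\qquad \hat R(u)=u\,|\{j:v_j\ge u\}|/n.$$

Fix $\bar c$ strictly between $\max_\Theta p$ and $1$. Among the grid points $\varepsilon,2\varepsilon,\dots$ below $\bar c$, let $c(v)$ be the first $u$ with $\hat R(u)-\hat R(u-\varepsilon)\le\varepsilon^{3/2}$, or the last grid point if there is none. The clock does not look above the point where it stops:

$$x\wedge c(z)=z\wedge c(z)\quad\text{implies}\quad c(x)=c(z).\tag{9}$$

Let $c_i$ be the cutoff computed with buyer $i$'s bid replaced by $1$. By (9), $c_i=c(v)$ whenever $v_i\ge c_i$ or $v_i\ge c(v)$. Define

$$G_i(u)=\frac1n\Big[\sum_{j\ne i}\eta_u^{c_i}(v_j)+\sum_{j\in N_i}\xi_u^{c_i}(v_j)\Big],\qquad \Theta_i=\{u\in\Theta:\ c_i\le p(u)\le c_i+n^{-1/20}\}.$$

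Let $\hat\theta_i$ be the least minimizer of $|G_i|$ on $\Theta_i$, and set $t_i=p(\hat\theta_i)$. If $\Theta_i$ is empty, set $t_i=c_i$. In either case $t_i\ge c_i$. The price is determined by $c_i$, the other bids censored at $c_i$, and the bids of the panel.

We check incentives. Suppose a coalition $B$ satisfying (2) makes all its members strictly better off by moving from the true profile $x$ to $z$. Each member buys at $z$ with positive surplus, so

$$x_i,\ z_i\ \ge\ t_i(z)\ \ge\ c_i(z).$$

Hence $c_i(z)=c(z)$ for all members, and $x$ and $z$ agree after censoring at $c(z)$. By (9), $c_i(x)=c(x)=c(z)$ for all members. The member given by (2) then faces the same price at $x$ and $z$, so he cannot gain. This is a contradiction.

We now compute the loss. Each of the next three statements fails with probability $o(1/n)$, uniformly in $i$ and $\theta$.

First, $0\le p(\theta)-c_i\le Kn^{-1/10}$. By Hoeffding's inequality, $|\hat R-R_\theta|\le\varepsilon^2$ on the grid, even with one bid replaced. The clock therefore compares $R_\theta'(u)+O(\varepsilon)$ with $\sqrt\varepsilon$. On $[0,p(\theta)]$, the slope $R'_\theta(u)$ lies between two positive multiples of $p(\theta)-u$. So the clock continues while $p(\theta)-u>K\sqrt\varepsilon$, and it stops no later than the last grid point below $p(\theta)$. In particular, $\Theta_i$ is an interval of length $o(1)$ that contains $\theta$.

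Second, $G_i'=-(J+d_iW)+o(1)$ throughout $\Theta_i$. At $u=\theta$, this follows from Hoeffding's inequality and a union bound over the grid points within $Kn^{-1/10}$ of $p(\theta)$. It extends to $\Theta_i$ because $G_i''$ is bounded. As $G_i$ is then decreasing, it does not change sign between $\theta$ and $\hat\theta_i$. Consequently

$$|\hat\theta_i-\theta|\le\frac{|G_i(\theta)|}{J+d_iW-o(1)}.$$

Third, $G_i(\theta)=G_i^*+o(n^{-1/2})$, where $G_i^*$ is the same sum computed with the fixed cutoff $p(\theta)$. For each of the grid points just mentioned, $n$ times the difference is a sum of independent, bounded, mean-zero terms, each of variance $O(n^{-1/10})$. By Bernstein's inequality and a union bound, all these sums are at most $n^{19/40}$ in absolute value.

Since $nE(G_i^*)^2\le J+d_iW$, the expected loss on buyer $i$ is at most $n^{-1}[C/(J+d_iW)+o(1)]$. Thus

$$L_n(\theta)\le\frac1n\sum_i\frac{C}{J+d_iW}+o(1).\tag{10}$$

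In the $\kappa$-circle, $d_i\to1/\kappa$. In the line, $d_i=(i-1)/n$ and (10) is a Riemann sum for $C/I_\infty$. ∎

**Remark 1** Always $I_1/I_2\le2$, but $I_1/I_\infty\ge\log(I/J)$ is unbounded. For example, let $f_\theta(v)=1+\theta(2v-1+\mu\psi(v))$ for $\theta$ near zero. Here $\psi$ is smooth, nonzero, supported in $(3/4,1)$, and integrates to zero. At $\theta=0$ we have $C=1/64$ and $J=7/24$ for every $\mu$, while $I\to\infty$ as $\mu\to\infty$.

**Remark 2** By (10), the $k$-circle achieves effective information $J+W/k$ for any fixed $k$. In the example above, this exceeds $I_\infty$ once $\mu$ is large. So the condition $k_n\to\infty$ cannot be replaced by a fixed group size that works for all families.

**Remark 3** Obviously strategy-proof mechanisms are weakly group strategy-proof (Li [10]). The lower bound $C/I_\infty$ therefore covers them, including clock auctions with personalized prices.

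## 4 Monopoly Pricing with Kinked Demand

With smooth demand, the losing bids suffice to keep the loss bounded. We now give an example in which they reveal almost nothing until the price has passed its optimum. Let $\Theta=[2/3,3/4]$ and

$$f_\theta(v)=\tfrac12\ \text{ for } v\le\theta,\qquad f_\theta(v)=\beta_\theta\equiv\frac{1-\theta/2}{1-\theta}\ \text{ for } v>\theta.\tag{11}$$

Here $2\le\beta_\theta\le5/2$ and $0<\partial_\theta\beta_\theta\le8$. The virtual value is increasing. It equals $2v-2\le-1/2$ up to $\theta$, and $2v-1\ge1/3$ above $\theta$. So $p(\theta)=\theta$, and

$$\tfrac14|t\wedge1-\theta|\le R_\theta(\theta)-R_\theta(t)\le3\,|t\wedge1-\theta|.\tag{12}$$

**Theorem 3** *For the family (11) there are absolute constants $\alpha,K>0$ such that, for all $n\ge2$ and $1\le k\le n$,*

$$\alpha\log k-K\ \le\ \inf\ \sup_{\theta\in\Theta}L_n(\theta)\ \le\ K\min\{k,\log n\},$$

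*where the infimum is over possibly randomized $k$-proof mechanisms. In particular, the least worst-case loss is bounded for fixed $k$ and has order $\log n$ under group strategy-proofness.*

**Proof:** A jump in a density can be located at rate $1/m$ from $m$ observations (Chernoff and Rubin [6]). We include the short argument. Let $\hat\theta$ be the least maximizer over $u\in\Theta$ of $mu-|\{j:v_j<u\}|$, and let $r\ge0$ be an integer.

- If $r\le m(\hat\theta-\theta)<r+1$, then $[\theta,\theta+r/m)$ contains at most $r$ observations, while the expected number is at least $2r$.
- If $r\le m(\theta-\hat\theta)<r+1$, then $[\theta-(r+1)/m,\theta)$ contains at least $r$ observations, while the expected number is at most $(r+1)/2$.

By Chernoff's bound, both probabilities decay exponentially in $r$. Hence, for $m\ge0$,

$$E_\theta|\hat\theta-\theta|\le K/(m+1).\tag{13}$$

For the upper bound, charge each buyer the estimate computed from his panel. By (2), this is $k$-proof for both the $k$-circle and the line. By (12) and (13), the circle loses at most $Kk$ and the line at most $K\log n$.

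For the lower bound, let $w=k/(60n)$ and $\theta'=2/3+w$, and draw $\theta$ uniformly from $\Theta'=[2/3,\theta']$. Let $T(t)$ be the point of $\Theta'$ nearest to $t$, and put $T_i=T(t_i)$. Consider

$$Q(v)=\prod_i f_{T_i}(v_i),\qquad \varphi(v,t)=f_{T(t)}(v)-f_{\theta'}(v).$$

The function $\varphi$ vanishes whenever $t\ge v$. Indeed, either $v\le\theta'$ and both densities equal $1/2$, or $v>\theta'$ and $T(t)=\theta'$. So $\varphi$ is admissible. Moreover, $|\varphi(v,t)|\le2\cdot1[v\in\Theta']+8w$, and this bound has integral $10w$.

Expand $Q=\prod_i\big(f_{\theta'}(v_i)+\varphi(v_i,t_i)\big)$. By Theorem 1, the terms with between $1$ and $k$ factors $\varphi$ integrate to zero. Therefore

$$\int Q\le1+\sum_{m>k}\binom nm(10w)^m\le1+\sum_{m>k}(e/6)^m\le2.$$

Let $\ell_\theta(v)=\prod_if_\theta(v_i)$. Among probability densities $q$, the quantity $E\log(\ell_\theta/q)$ is minimized by the marginal density of $v$, where it equals $\mathrm{MI}(\theta;v)$. Normalizing $Q$ gives

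$$E\log(\ell_\theta/Q)\ge\mathrm{MI}(\theta;v)-\log2.$$

A random variable with mean absolute value $s$ has entropy at most $\log(2es)$. Apply this to the error of the estimator in (13), computed from all $n$ values:

$$\mathrm{MI}(\theta;v)\ge\log w-\mathrm{Ent}(\theta-\hat\theta)\ge\log k-K.$$

On the other hand, $T_i$ is independent of $v_i$ given $\theta$. Since relative entropy is at most the chi-square divergence, and all densities are at least $1/2$,

$$E\log(\ell_\theta/Q)=\sum_iE\int f_\theta\log\frac{f_\theta}{f_{T_i}}\le2\sum_iE\int(f_\theta-f_{T_i})^2\le K\sum_iE|T_i-\theta|.$$

As $|T_i-\theta|\le|t_i\wedge1-\theta|$, the last three displays give

$$\sum_iE\,|t_i\wedge1-\theta|\ge K^{-1}\log k-K.\tag{14}$$

The lower bound follows from (12). ∎

## 5 Markets with a Broker

Now let a broker serve the $n$ buyers of Section 4 by purchasing from $10n$ sellers. Each seller has one unit. Costs are independent of each other and of the values, and are known to be uniform on $[0,1]$.

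A mechanism quotes each buyer a price in $[0,\infty]$ and each seller a price in $[-\infty,1]$, computed from the reports of the other traders. A buyer buys if his report is above his price, and a seller sells if his report is below his price. Purchases must equal sales at every profile. Coalitions may contain traders from both sides.

We use the standard profit formula (Myerson [14]; see [1, Theorem 2]). The expected profit of such a mechanism equals its expected *virtual surplus*, which is the sum of the virtual values of buyers who trade less the virtual costs $2c_j$ of sellers who trade. Because virtual values and costs are increasing, a broker who knows $\theta$ can maximize this surplus profile by profile. We measure loss against her profit.

**Theorem 4** *In this market, the least worst-case loss of a $k$-proof broker satisfies the bounds of Theorem 3, with different absolute constants.*

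**Proof:** Except with probability exponentially small in $n$, at least $n$ sellers have cost at most $1/8$. The exceptional event affects the expectations below by $O(1)$. Outside it, the $n$ lowest virtual costs lie in $[0,1/4]$, so the informed broker serves exactly the buyers with values above $\theta$.

Let $D$ be the number of buyers whom the mechanism treats differently. Serving a low buyer reduces virtual surplus by at least $1/2$. Failing to serve a high buyer reduces it by at least $1/3-1/4$. So the shortfall is at least $D/12$. If the mechanism buys from the cheapest sellers, the shortfall is also at most $3D$.

Given the other reports, buyer $i$ is counted in $D$ with probability $|F_\theta(t_i)-F_\theta(\theta)|$. This lies between $1/2$ and $5/2$ times $|t_i\wedge1-\theta|$. For fixed costs, the buyers' prices form a $k$-proof monopoly mechanism, so (14) gives the lower bound.

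For the upper bound, price the buyers as in Theorem 3. If $q$ of them buy, purchase from the $q$ sellers with the lowest reports and pay each the $(q+1)$th lowest report. The bound on the loss follows from (13).

It remains to check incentives. A coalition of at most $k$ traders that contains a buyer fails by (2). A coalition of sellers cannot change $q$, and all its members must sell if they are to gain. It cannot then raise the price, since each of the $q+1$ cheapest sellers would sell, whether or not he is a member. If the price does not rise, a member who sells at a profit was already selling at a price at least as high. ∎

## 6 Conclusion

Group incentives leave the per capita limit of adaptive pricing intact in the models studied here, but they limit how quickly it is approached. Against large groups, no mechanism asymptotically improves on using all the losing bids and passing the winning bids down a line. Against pairs, with smooth demand, none improves on showing each buyer's price half of a circle.

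Several questions remain. We have not found the constant in Theorem 2 for fixed $k\ge3$, and Theorem 3 leaves a gap between $\log k$ and $\min\{k,\log n\}$. Our exact constants concern a single unknown parameter. Finally, for a broker facing smooth demand and supply, market clearing ties the traders' prices together, and we do not know the exact cost of group incentives in that case.
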